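# Weak but not strong convergence of alternating iterative thresholding for multi-penalty functionals without the quadratic term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumova and Peter separate a sparse signal from additive noise by minimizing a least squares functional with an $\ell_p$-penalty on the signal and an $\ell_q$-penalty on the noise. Their proof of strong convergence in $\ell_2$ uses an auxiliary term $\varepsilon\|v\|_2^2$. We show that for $0<p<1$ this term can be omitted only when $q=2$, even if the iterates are known to be bounded. For every $0<p<1$ and $2<q<\infty$ we construct a compact injective operator and a datum for which the algorithm with $\varepsilon=0$, started at zero, converges weakly to a strict local minimizer and has no strong accumulation point. For $q=\infty$ the failure occurs already in a convex problem. We construct a least squares problem with a supremum norm penalty for which iterative thresholding converges only weakly from an open and dense set of starting points. In this second example, restoring $\varepsilon>0$ leads to a number of iterations of exact order $1/\varepsilon$ for a fixed small accuracy.

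## 1 Introduction

In many inverse problems the signal is perturbed before it is measured, and one has to recover two components of different structure from a single observation. Let $\Lambda$ be a countable set, $\mathcal H$ a Hilbert space, $T:\ell_2(\Lambda)\to\mathcal H$ a linear operator with $\|T\|<1$, and $y\in\mathcal H$. Naumova and Peter [11] look for a sparse component $u$ and a noise component $v$ by minimizing

$$
J(u,v)=\|T(u+v)-y\|^2+\alpha\|u\|_p^p+\beta\|v\|_q^q+\varepsilon\|v\|_2^2 . \tag{1}
$$

Here $\alpha,\beta>0$ and $2\le q\le\infty$, and $\|v\|_q^q$ means $\|v\|_\infty$ if $q=\infty$. Their algorithm alternates $L$ thresholding steps in $u$ with $M$ thresholding steps in $v$.

For $0<p<1$, $q<\infty$ and $\varepsilon>0$, they show that weakly convergent subsequences of the iterates converge in norm [11, proof of Theorem 3]. The last term of (1) serves two purposes there. It keeps the iterates bounded, and it is used again to pass from weak to strong convergence [11, Lemma 7]. It is not part of the noise model, and their finite-dimensional experiments take $\varepsilon=0$. One may therefore ask whether boundedness is all that is needed.

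A simple model suggests the answer. A vector $g$ with $D$ entries equal to $D^{-1/2}$ has $\|g\|_2=1$ and $\|g\|_q=D^{1/q-1/2}$. For $q>2$ there are thus orthonormal directions which the noise penalty hardly sees. Suppose that, in the corresponding coordinates, the functional were

$$
\sum_k a_k^3\xi_k^2-\Big(\sum_k a_k\xi_k\Big)^3,\qquad a_k=2^{-k}. \tag{2}
$$

On the $k$-th axis this equals $a_k^3(\xi_k^2-\xi_k^3)$. The origin is surrounded by a barrier at a fixed distance, whose height tends to zero as $k\to\infty$. An orbit could descend along the top of this barrier forever. We shall see that a single active coefficient of the $\ell_p$-penalty produces the cubic term.

We prove the following results for all $\alpha,\beta>0$ and $L,M\ge1$.

- Let $\varepsilon=0$, $0<p<1$ and $2<q<\infty$. The iterates started at zero can converge weakly to a strict local minimizer while keeping a positive distance from it (Theorem 1).
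- Let $\varepsilon=0$ and $q=\infty$. Iterative thresholding for the convex functional $\|Tv-y\|^2+\beta\|v\|_\infty$ can converge only weakly from an open and dense set of starting points. The operator may be injective and Hilbert–Schmidt, or a multiple of an orthogonal projection. For small starting points of this kind, with $u^{(0)}=0$, the alternating algorithm fails in the same way, for any given $0\le p\le1$ (Theorem 2).
- Consequently, for $\varepsilon=0$ and $0<p<1$, bounded orbits are guaranteed to have a strong accumulation point if and only if $q=2$ (Corollary 1).

Norm convergence of iterative thresholding was established by Daubechies, Defrise and De Mol [6] for exponents between $1$ and $2$. Later work covers more general separable convex penalties [4, 5], sums of norms of finite blocks [7], and non-convex sparsity penalties [3]. For (1) in finite dimensions with $q=2$, rates for two reformulations are given in [10].

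In the negative direction, weak convergence without strong convergence was found by Baillon [1] for subgradient flows, by Güler [8] for the proximal point method, and by Hundal [9] for alternating projections. Hundal's example also applies to general forward–backward splitting, and Bauschke and Tung [2] recently treated its accelerated variants. In these works a convex function or cone is designed for the purpose. Here the penalties are prescribed unweighted (quasi-)norms, and only the linear problem may be chosen. To our knowledge, no example was known under this restriction.

Two ideas are borrowed. In Section 4 we use a curve of quarter circles through an orthonormal sequence, as Hundal does. In Section 3 we select an orbit on the boundary of a domain of attraction, as is done for threshold solutions of nonlinear heat equations [12].

Section 2 recalls the algorithm. Sections 3 and 4 contain the two constructions and are independent of each other. Section 5 draws the consequences for the choice of $\varepsilon$.

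## 2 The iterative algorithm

### 2.1 Notation

We write $\|\cdot\|$ for Hilbert space norms, $e_\lambda$ for the unit vectors, and $t_+=\max\{t,0\}$. A *$u$-step* and a *$v$-step* are the updates

$$
\begin{aligned}
u&\leftarrow \operatorname*{argmin}_{z}\ \|z-u-T^*(y-T(u+v))\|^2+\alpha\|z\|_p^p,\\
v&\leftarrow \operatorname*{argmin}_{z}\ \|z-v-T^*(y-T(u+v))\|^2+\beta\|z\|_q^q+\varepsilon\|z\|^2 .
\end{aligned}
$$

*Iteration $n$* leads from $(u^{(n)},v^{(n)})$ to $(u^{(n+1)},v^{(n+1)})$. It consists of $L$ $u$-steps followed by $M$ $v$-steps.

For $0\le p\le1$, the $u$-step applies a scalar function $H$ to each entry of $u+T^*(y-T(u+v))$. There is $\tau=\tau(\alpha,p)>0$ such that $H=0$ on $(-\tau,\tau)$.

For $0<p<1$ we use the following description ([3], [11, Proposition 1]). Put $\gamma=(\alpha(1-p))^{1/(2-p)}$. The map $t\mapsto t+\frac{\alpha p}2t^{p-1}$ is an increasing diffeomorphism of $(\gamma,\infty)$ onto $(\tau,\infty)$. Outside $[-\tau,\tau]$, the function $H$ is the odd extension of its inverse. At $\pm\tau$, both $0$ and $\pm\gamma$ are minimizers, and we call this a *tie*. No ties occur in our examples. In the absence of ties, each iterate depends continuously on the data.

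### 2.2 Preliminary results

Both statements below are standard; compare [6, 11].

**Lemma 1.**

(a) *A step of length $d$ lowers $J$ by at least $(1-\|T\|^2)d^2$.*

(b) *Fix $u$, let $f=J(u,\cdot)$, and let $S$ be the $v$-step. Then $S$ is non-expansive, and for all $v,z$ and $n$,*

$$
\|S^nv-z\|^2+nf(S^nv)\le\|v-z\|^2+nf(z). \tag{3}
$$

*Proof.* The point $Sv$ minimizes the surrogate functional $f^s(z)=f(z)+\|z-v\|^2-\|T(z-v)\|^2$. Comparison with $z=v$ gives (a), and the same argument applies to $u$-steps.

The map $S$ is non-expansive because proximity operators and $I-T^*T$ are. Since $f^s-\|\cdot\|^2$ is convex,

$$
f(Sv)+\|Sv-z\|^2\le f^s(z)\le f(z)+\|v-z\|^2 .
$$

We sum this along the orbit and use that $f$ does not increase. ∎

**Proposition 1** (cf. [11]). *Let $0<p<1$. If $\varepsilon>0$ or $q=2$, every orbit is relatively compact in norm.*

*Proof.* The step lengths tend to zero. The vectors $u^{(n)}$, $n\ge1$, are bounded and their non-zero entries have modulus at least $\gamma$. Hence their support is eventually a fixed finite set, and $(u^{(n)})$ is relatively compact.

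The $v$-step is a strict contraction, uniformly in $u$, and it is Lipschitz in $u$. Its fixed point $v(u)$ is therefore continuous in $u$, and $v^{(n)}-v(u^{(n)})\to0$. ∎

In Sections 3 and 4 we take $\varepsilon=0$.

## 3 Convergence of the iterative algorithm for $2<q<\infty$

**Theorem 1.** *Let $0<p<1$, $2<q<\infty$, $\alpha,\beta>0$ and $L,M\ge1$. There exist a compact injective operator $T$ with $\|T\|<1$, a datum $y$, and a strict local minimizer $(u^*,v^*)$ of $J$ such that the iterates started at $u^{(0)}=v^{(0)}=0$ satisfy*

$$
u^{(n)}\to u^*,\qquad v^{(n)}\rightharpoonup v^*,\qquad 0\le J(u^{(n)},v^{(n)})-J(u^*,v^*)=O(1/n),
$$

*and*

$$
\liminf_{n\to\infty}\|v^{(n)}-v^*\|>0 .
$$

*Each $u^{(n)}$ has at most one non-zero entry.*

We prove the theorem by a series of lemmas.

### 3.1 Specifying the fixed point

For $\omega>0$, define $U(\omega),V(\omega)>0$ by

$$
\alpha p\,U^{p-1}=\beta q\,V^{q-1}=2\omega ,
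$$

and let $\chi=U+V$. Up to constants, $U$ is a negative power of $\omega$ and $V$ is a positive power. Hence $\chi\to\infty$, $\chi'\to-\infty$ and $\chi''\to+\infty$ as $\omega\to0$.

For a small $\omega_0>0$, set

$$
X^\circ=(U(\omega_0),V(\omega_0)),\quad x^\circ=\chi(\omega_0),\quad b_2=-\frac1{\chi'(\omega_0)}\in(0,\tfrac14),\quad b_1=\tfrac12-b_2 .
$$

For $X=(\mathsf u,\mathsf v)\in\mathbb R^2$, $x=\mathsf u+\mathsf v$ and $s\in\mathbb R$, let

$$
\varphi(X,s)=b_1(x-x^\circ+s)^2+b_2\Big(x-x^\circ-\frac{\omega_0}{b_2}\Big)^2+\alpha|\mathsf u|^p+\beta|\mathsf v|^q .
$$

**Lemma 2.** *If $\omega_0$ is small enough, then $U(\omega_0)>\gamma$ and the following hold.*

(a) *The algorithm for the scalar problem $\varphi(\cdot,0)$, started at zero, has no ties and converges to $X^\circ$.*

(b) *The point $X^\circ$ is a critical point of $\varphi(\cdot,0)$ with positive definite Hessian. For small $s$, let $X(s)$ be the nearby minimizer of $\varphi(\cdot,s)$, and let $x(s)$ be the sum of its entries. Put*

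$$
\rho(s)=-b_1(x(s)-x^\circ+s),\qquad \psi(s)=\varphi(X(s),s)-\varphi(X^\circ,0).
$$

*Then $\psi'=-2\rho$, and $\rho(s)=\kappa s^2+O(|s|^3)$ with $\kappa>0$.*

*Proof.* (a) Put $\hat x=x^\circ+2\omega_0$. Up to a constant, $\varphi(\cdot,0)$ equals

$$
\varphi_0(\mathsf u,\mathsf v)=\tfrac12(x-\hat x)^2+\alpha|\mathsf u|^p+\beta|\mathsf v|^q .
$$

The first step minimizes $\varphi_0(\mathsf u,0)+\mathsf u^2/2$. At $\mathsf u=\hat x/2$ this has the value $(\frac14+o(1))\hat x^2$ as $\omega_0\to0$. On the other hand, $\inf\varphi_0(0,\cdot)=(\frac12+o(1))\hat x^2$, because $q>2$. Since $\varphi_0$ does not increase, $0$ never minimizes a surrogate functional in $\mathsf u$. So there are no ties, and $|\mathsf u|>\gamma$ after the first step.

The function $\varphi_0$ is coercive and the step lengths tend to zero. Every accumulation point therefore satisfies $|\mathsf u|\ge\gamma$ and

$$
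\hat x-x=\alpha p\operatorname{sgn}(\mathsf u)|\mathsf u|^{p-1}=\beta q\operatorname{sgn}(\mathsf v)|\mathsf v|^{q-1}=:2\omega .
$$

Thus $\omega$, $\mathsf v$ and $\mathsf u-\hat x$ are bounded independently of $\omega_0$. It follows that $\mathsf u$ is large and positive, so $\omega$ is small and positive. Moreover $\chi(\omega)+2\omega=\chi(\omega_0)+2\omega_0$. The left-hand side is strictly decreasing near $0$, whence $\omega=\omega_0$.

(b) We have just seen that $X^\circ$ is critical. The Hessian there has diagonal entries $1+2/U'$ and $1+2/V'>0$, and off-diagonal entries $1$. Its determinant is $2(\chi'+2)/(U'V')>0$. The implicit function theorem gives a smooth $X(s)$, and $\psi'=\partial_s\varphi=-2\rho$.

Stationarity means that $X(s)=(U(\omega),V(\omega))$ with $\omega=\rho+\omega_0-b_2(\chi(\omega)-x^\circ)$. By the choice of $b_2$,

$$
\rho=\tfrac12b_2\chi''(\omega_0)(\omega-\omega_0)^2+O(|\omega-\omega_0|^3).
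$$

Also,

$$
s=-\frac{\rho}{b_1}-(\chi(\omega)-x^\circ)=\frac{\omega-\omega_0}{b_2}+O(|\omega-\omega_0|^2).
$$

The expansion follows with $\kappa=\frac12b_2^3\chi''(\omega_0)$. ∎

We fix such an $\omega_0$. We also fix $r\in(0,\frac12)$ so small that, whenever $|X-X^\circ|\le2r$ and $|s|\le2r$, we have $\mathsf u>\gamma$, $\mathsf v>0$, and

$$
\begin{gathered}
\tfrac12\kappa s^2\le\rho(s)\le2\kappa s^2,\qquad |X-X(s)|\le C|\nabla_X\varphi(X,s)|,\\
c|X-X(s)|^2\le\varphi(X,s)-\varphi(X(s),s)\le C|X-X(s)|^2 .
\end{gathered}\tag{4}
$$

In particular, $|\psi(s)|\le\frac43\kappa|s|^3$ on this range.

### 3.2 The operator and the reduced iteration

The construction has three further parameters: integers $K\ge k_0\ge3$ and a number $\theta\in[0,2^K]$. **Throughout this section, the constants $c,C,C_1,C_2,\delta,\delta_0,\delta_1$ are positive and independent of $k_0$, $K$ and $\theta$.**

Let $a_k=2^{-k}$. Since $q>2$, we can choose integers $D_k$ so large that the functions $P_k(t)=\beta D_k^{1-q/2}|t|^q$ satisfy $P_k''\le2a_k^3$ on $[-2/a_k,2/a_k]$.

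Let $\Lambda$ consist of an index $0$ and disjoint blocks $G_k$ of size $D_k$, for $k\ge k_0$. Let $g_k=D_k^{-1/2}\mathbf 1_{G_k}$, so that $\beta\|tg_k\|_q^q=P_k(t)$. Define

$$
Tz=\Big(\sqrt{b_1}\big(z_0+\textstyle\sum_ka_k\langle g_k,z\rangle\big),\ \ \sqrt{b_2}\,z_0,\ \ (a_k^{3/2}z_\lambda)_{k\ge k_0,\ \lambda\in G_k}\Big).
$$

This operator is compact and injective, and $\|T\|\le0.9$. Moreover, $\|Tg_k\|\le a_k$ and $\|Te_\lambda\|\le a_k$ for $\lambda\in G_k$. Set

$$
u^*=U(\omega_0)e_0,\qquad v^*=V(\omega_0)e_0-\theta g_K,
$$

$$
y=T(u^*+v^*)+\Big(0,\ \frac{\omega_0}{\sqrt{b_2}},\ \tfrac12a_K^{-3/2}P_K'(-\theta)g_K\Big).
$$

Let $y_0$ be the datum for $\theta=0$. It does not depend on $K$, its norm does not depend on $k_0$, and

$$
\|y-y_0\|\le2\theta a_K\le2 . \tag{5}
$$

Along the orbit started at zero, the residual has norm at most $\|y\|$. We take $k_0$ so large that $a_{k_0}(\|y_0\|+2)<\tau$. Then $u$ stays zero on all blocks, and by symmetry $v$ stays constant on each block. All iterates thus have the form

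$$
u=\mathsf u\,e_0,\qquad v=\mathsf v\,e_0-\theta g_K+\sum_k\xi_kg_k .
$$

We describe them by $Z=(X,\xi)$ and put

$$
s=\sum_ka_k\xi_k,\qquad Q(\xi)=\sum_ka_k^3\xi_k^2,\qquad N(Z)=|X-X^\circ|+\sum_ka_k|\xi_k| .
$$

Expanding the squares gives

$$
E(Z):=J(u,v)-J(u^*,v^*)=\varphi(X,s)-\varphi(X^\circ,0)+Q(\xi)+\sum_kh_k(\xi_k). \tag{6}
$$

Here $h_k=P_k$ for $k\ne K$, and $h_K(t)=P_K(t-\theta)-P_K(-\theta)-P_K'(-\theta)t$. Each $h_k$ is convex, with $h_k(0)=h_k'(0)=0$ and $h_k''\le2a_k^3$ on $[-1/a_k,1/a_k]$.

Every step updates $X$ as in the scalar problem $\varphi(\cdot,s)$. A $v$-step also changes $\xi$ to $\xi^+$, where

$$
\xi_k^++\tfrac12h_k'(\xi_k^+)=(1-a_k^3)\xi_k+a_k\tilde\rho,\qquad \tilde\rho=-b_1(x-x^\circ+s). \tag{7}
$$

The point $(X^\circ,0)$ is fixed by both kinds of step.

A subscript $n$ refers to the iterate $(u^{(n)},v^{(n)})$. Let $d_n$ be the sum of the step lengths in iteration $n$. By Lemma 1(a),

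$$
E_n-E_{n+1}\ge c\,d_n^2 . \tag{8}
$$

We call iteration $n$ *local* if $N(Z_n)\le r$ and $d_n\le r/2$. All its intermediate points then satisfy $N\le2r\le1$.

**Lemma 3.** *Let iteration $n$ be local. Each of its $v$-steps has the form*

$$
(1+\eta_k)\xi_k^+=(1-a_k^3)\xi_k+a_k\tilde\rho,\qquad 0\le\eta_k\le a_k^3,\quad |\tilde\rho-\rho(s_n)|\le Cd_n . \tag{9}
$$

*Moreover, $|X_n-X(s_n)|\le Cd_n$, and there are $\zeta_k\in[a_k^3,2a_k^3]$ such that*

$$
\big\|(\zeta_k\xi_{n,k}-a_k\rho(s_n))_k\big\|\le Cd_n,\qquad E_n\le Cd_n^2+C|s_n|^3+2Q(\xi_n). \tag{10}
$$

*Proof.* The optimality conditions of the first $u$-step and the first $v$-step, together with the Lipschitz continuity of the derivatives involved, give $|\nabla_X\varphi(X_n,s_n)|\le Cd_n$. By (4), $|X_n-X(s_n)|\le Cd_n$. This implies the bound on $\tilde\rho$.

Since $|\xi_k^+|\le1/a_k$, we can write $\frac12h_k'(\xi_k^+)=\eta_k\xi_k^+$ with $\eta_k$ as stated. This proves (9). For the first $v$-step, (9) reads

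$$
(a_k^3+\eta_k)\xi_{n,k}-a_k\tilde\rho=-(1+\eta_k)(\xi_k^+-\xi_{n,k}),
$$

which gives the first bound in (10). The second follows from (4) and (6). ∎

### 3.3 Local minimality and stability

The cubic term is controlled by a discrete inequality of Gagliardo–Nirenberg type,

$$
|s|^3\le C\|\xi\|\,Q(\xi). \tag{11}
$$

To see it, split the sum defining $s$ according to whether $a_k\ge\sigma$. The Cauchy–Schwarz inequality gives $|s|\le(2Q/\sigma)^{1/2}+2\sigma\|\xi\|$ for every $\sigma>0$. For $\xi\ne0$, take $\sigma^3=Q/\|\xi\|^2$.

**Lemma 4.** *The point $(u^*,v^*)$ is a strict local minimizer of $J$. There are $C_1$ and $\delta\le\delta_1\le r/2$ such that $E\ge0$ on*

$$
\mathcal U=\big\{Z:\ |X-X^\circ|<\delta_1,\ \ \|\xi\|^2+C_1|E(Z)|^{1/2}<\delta^2\big\}.
$$

*An orbit which enters $\mathcal U$ stays there, has no further ties, and satisfies $E_n\to0$.*

*Proof.* By (11), there is $\delta_0\le r/2$ such that $5\kappa|s|^3\le Q(\xi)$ whenever $\|\xi\|\le\delta_0$. On the set $\mathcal B=\{|X-X^\circ|\le\delta_0,\ \|\xi\|\le\delta_0\}$, (4) and (6) give

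$$
E\ge c|X-X(s)|^2+\tfrac12Q(\xi). \tag{12}
$$

This proves strict local minimality among points of the reduced form.

For a general nearby point, let $u'$ be the part of $u$ outside the index $0$. Deleting $u'$ lowers the penalty by at least $\alpha\|u'\|^p$ and changes the data term by $O(\|u'\|)$. After that, averaging $v$ over each block lowers $J$ by Jensen's inequality. Each operation lowers $J$ strictly unless it changes nothing. Hence $(u^*,v^*)$ is a strict local minimizer.

The steps are uniformly Lipschitz near their fixed point $(X^\circ,0)$. So there is $\delta_1\le\delta_0$ with the following property. If $|X_n-X^\circ|\le\delta_1$ and $\|\xi_n\|\le\delta_1$, then iteration $n$ is local, has no ties, and stays in $\mathcal B$.

Consider such an iteration. Pairing the vector in (10) with $\xi_n$ gives

$$
Q(\xi_n)\le s_n\rho(s_n)+Cd_n\le\tfrac25Q(\xi_n)+Cd_n .
$$

Thus $E_n\le Cd_n$. Together with (8) this yields

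$$
E_{n+1}\le E_n-cE_n^2,\qquad \sqrt{E_n}-\sqrt{E_{n+1}}\ge c\,d_n^{3/2}. \tag{13}
$$

Next, multiply (9) by $2\xi_k^+$, use $2\xi_k\xi_k^+\le\xi_k^2+(\xi_k^+)^2$, and sum over $k$. With $s^+=\sum_k a_k\xi_k^+$, we get

$$
\|\xi^+\|^2\le\|\xi\|^2-Q(\xi^+)+2\tilde\rho s^+ .
$$

By Young's inequality,

$$
2|\tilde\rho s^+|\le4\kappa|s^+|^3+Cd_n|s^+|\le5\kappa|s^+|^3+Cd_n^{3/2}.
$$

Hence $\|\xi_{n+1}\|^2\le\|\xi_n\|^2+Cd_n^{3/2}$. By (13), the quantity $\|\xi\|^2+C_1\sqrt E$ does not increase if $C_1$ is large enough.

Finally, (12) gives $|X_{n+1}-X^\circ|\le C(\sqrt{E_{n+1}}+\|\xi_{n+1}\|)$. This is less than $\delta_1$ if $Z_n\in\mathcal U$ and $\delta$ is small. So $\mathcal U$ is invariant, and $E_n\to0$ by (13). ∎

### 3.4 Weak convergence

We now control every orbit whose energy stays non-negative, without assuming that $\|\xi\|$ is small or even bounded. A lower bound on the entries of $\xi$ takes the place of such an assumption.

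**Lemma 5.** *Let $0<\sigma\le a_{k_0}$ and $\zeta_k\in[a_k^3,2a_k^3]$. Let $\xi\in\ell_2$ satisfy $|s|\le r$ and, for all $k$,*

$$
\xi_k\ge-1,\qquad |\zeta_k\xi_k-a_k\rho(s)|\le\sigma^3 .
$$

*Then $\sum_ka_k|\xi_k|\le C\sigma$ and $Q(\xi)\le C\sigma^3$.*

*Proof.* Choose $m\ge k_0$ with $\sigma\le a_m<2\sigma$. We have

$$
\big|a_k\xi_k-a_k^2\rho(s)/\zeta_k\big|\le\sigma^3/a_k^2 . \tag{14}
$$

Use (14) for $k\le m$ and $\xi_k\ge-1$ for $k>m$. Since $\rho(s)\ge0$, we obtain

$$
s\ge\frac{\rho(s)}{2a_m}-\sum_{k\le m}\frac{\sigma^3}{a_k^2}-\sum_{k>m}a_k\ge\frac{\kappa s^2}{8\sigma}-4\sigma .
$$

This quadratic inequality forces $|s|\le C\sigma$.

Now (14) gives $a_k|\xi_k|\le C\sigma^2/a_k$ for $k\le m$, and these terms sum to at most $C\sigma$. From $|\xi_k|\le\xi_k+2$ we then get

$$
\sum_{k>m}a_k|\xi_k|\le s-\sum_{k\le m}a_k\xi_k+4\sigma\le C\sigma .
$$

Finally,

$$
Q(\xi)=\sum_ka_k(a_k\xi_k)^2\le C\sigma^4\sum_{k\le m}a_k^{-1}+\sigma(C\sigma)^2\le C\sigma^3 .\qquad∎
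$$

**Proposition 2.** *There is a constant $C_2$, and for each sufficiently large $k_0$ there is $\bar E\in(0,1]$ independent of $K$ and $\theta$, with the following property. Suppose that $E_n\ge0$ for all $n$, and that at some time $n_0$*

$$
N(Z_{n_0})\le r,\qquad E_{n_0}\le\bar E,\qquad \xi_{n_0,k}\ge-\tfrac12\ \text{ for all }k. \tag{15}
$$

*Then:*

(a) *all iterations from $n_0$ on are local, $E_n=O(1/n)$, and $X_n\to X^\circ$;*

(b) *$\xi_{n_0,k}\le C_2$ for all $k$;*

(c) *$(\xi_n)$ is bounded in $\ell_2$ and converges weakly to $0$.*

*Proof.* Shift time so that $n_0=0$. By (8), $d_n\le C\bar E^{1/2}$ for all $n$. We can therefore make all $d_n$ as small as we wish, depending on $k_0$.

(a) We show by induction that $N(Z_n)\le r$ and $E_i\le Cd_i$ for $i<n$. Assume this up to $n$. Then iterations $0,\dots,n$ are local. By (8), $E_{i+1}\le E_i-cE_i^2$ for $i<n$. Since all energies are non-negative, it follows that

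$$
E_i\le\frac C{i+1},\qquad \sum_{j\ge i}d_j^2\le\frac C{i+1}\qquad(i\le n). \tag{16}
$$

In (9), the factor $(1-a_k^3)/(1+\eta_k)$ lies between $e^{-3a_k^3}$ and $1-a_k^3$. Also $\tilde\rho\ge-Cd_i$ during iteration $i$. Hence

$$
\xi_{n,k}\ge\pi_{n,k}\,\xi_{0,k}-Ca_k\sum_{i<n}(1-a_k^3)^{n-1-i}d_i,\qquad e^{-3Ma_k^3n}\le\pi_{n,k}\le1 .
$$

We estimate the sum by (16) and the Cauchy–Schwarz inequality. Each of the $3k$ dyadic ranges with $i+1<8^k$ contributes at most $C$. The remaining indices contribute at most $(a_k^{-3})^{1/2}(Ca_k^3)^{1/2}$. The subtracted term is thus at most $Ck2^{-k}$. For large $k_0$ we get

$$
\xi_{n,k}\ge\pi_{n,k}\,\xi_{0,k}-\tfrac12\ge-1 . \tag{17}
$$

By (10), Lemma 5 applies with $\sigma^3=Cd_n$, provided $\bar E$ is small. (If $d_n=0$, let $\sigma\to0$.) Together with Lemma 3 it gives

$$
E_n\le Cd_n,\qquad N(Z_n)\le Cd_n^{1/3}. \tag{18}
$$

These constants come from Lemmas 3 and 5 only, so they do not grow during the induction. For small $\bar E$ we also obtain $N(Z_{n+1})\le N(Z_n)+2d_n\le r$.

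Thus (16)–(18) hold for all $n$, and (a) follows.

(b) By (16), some $n\in[8^k,2\cdot8^k)$ has $d_n\le Ca_k^3$. For this $n$, (18) gives $\xi_{n,k}\le C$. Since $\pi_{n,k}\ge e^{-6M}$, (17) yields $\xi_{0,k}\le e^{6M}(C+\frac12)=:C_2$.

(c) By (9) and (18), $|\tilde\rho|\le Cd_i^{2/3}$ during iteration $i$. Therefore

$$
|\xi_{n,k}|\le(1-a_k^3)^n|\xi_{0,k}|+CI_{n,k},\qquad I_{n,k}=a_k\sum_{i<n}(1-a_k^3)^{n-1-i}d_i^{2/3}.
$$

Put $t=a_kn^{1/3}$. Hölder's inequality on dyadic ranges and (16) give $\sum_{i<n}d_i^{2/3}\le Cn^{1/3}$. Hence $I_{n,k}\le Ct$, and the indices with $i+1\le n/2$ contribute at most $Cte^{-t^3/2}$.

By Hölder's inequality again, the other indices contribute at most $a_k(a_k^{-3})^{2/3}(C/n)^{1/3}\le C/t$. So

$$
I_{n,k}\le C\min\big\{a_kn^{1/3},\ (a_kn^{1/3})^{-1}\big\}.
$$

Because $(a_k)$ is geometric, the right-hand side is bounded in $\ell_2$ uniformly in $n$. For fixed $k$ it tends to zero. ∎

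### 3.5 Failure of strong convergence

*Proof of Theorem 1.* We choose $k_0$, $K$ and $\theta$ in this order.

*Choice of $k_0$.* Let $\theta=0$. By (7), a $v$-step increases $\|\xi\|$ by at most $2a_{k_0}|\tilde\rho|$. The scalar orbit of Lemma 2(a) has no ties. Hence, over any fixed number of steps, $\xi$ tends to $0$ and $X$ tends to that scalar orbit as $k_0\to\infty$.

We can therefore fix $k_0$ so large that Proposition 2 applies and the orbit for $\theta=0$ enters $\mathcal U$ without ties. By Lemma 4, there is $n_0$ for which this orbit has $Z_{n_0}\in\mathcal U$ and $E_{n_0}<\bar E$. In particular, $N(Z_{n_0})<r$ and $\|\xi_{n_0}\|<\frac14$.

*Choice of $K$.* Put $\Theta=C_2+1$. By (5), $y\to y_0$ as $K\to\infty$, uniformly in $\theta\in[0,\Theta]$. So the iterates $(u,v)$ up to time $n_0$ converge uniformly to those for $\theta=0$.

In the coordinates $Z$, the only remaining difference is the shift of $\xi_K$ by $\theta$. Its effect on $N$ and $E$ tends to zero. We fix $K$ so large that $2^K\ge\Theta$ and, for all $\theta\in[0,\Theta]$, there are no ties up to time $n_0$, condition (15) holds, and $\xi_{n_0,K}\ge\theta-\frac12$.

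*Choice of $\theta$.* Let

$$
\mathcal C=\{\theta\in[0,\Theta]:\ E_n\ge0\text{ for all }n\}.
$$

Lemma 4 gives $0\in\mathcal C$, and Proposition 2(b) gives $\Theta\notin\mathcal C$.

For $\theta\in\mathcal C$, all iterations from $n_0$ on are local. The arguments of $H$ at the index $0$ then stay in a fixed compact subset of $(\tau,\infty)$. By induction on the steps, the same holds at every limit point of $\mathcal C$, and every iterate is continuous in $\theta$ at each point of $\overline{\mathcal C}$. In particular, $\mathcal C$ is closed. We take $\theta=\max\mathcal C<\Theta$.

This orbit never enters $\mathcal U$. Otherwise the orbits for slightly larger parameters would also enter $\mathcal U$, which is defined by strict inequalities. By Lemma 4 these parameters would belong to $\mathcal C$, contradicting maximality.

Proposition 2 now gives $X_n\to X^\circ$, $E_n=O(1/n)$ and $\xi_n\rightharpoonup0$. Since $Z_n\notin\mathcal U$, we conclude that $\liminf_n\|\xi_n\|\ge\delta$. ∎

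## 4 Convergence of the iterative algorithm for $q=\infty$

Here non-convexity is not needed. Let $S$ be the $v$-step for $u=0$. This is ordinary iterative thresholding for

$$
f(v)=\|Tv-y\|^2+\beta\|v\|_\infty-\|y\|^2 .
$$

**Theorem 2.** *Let $q=\infty$, $0\le p\le1$ and $\alpha,\beta>0$. There exist $T$ with $\|T\|<1$ and $y$ in the range of $T$ with the following properties.*

(a) *The unique minimizer of $f$ is $0$, and $S^nv\rightharpoonup0$ for every $v$.*

(b) *The limit $\nu(v)=\lim_n\|S^nv\|$ is positive on an open and dense subset of $\ell_2$.*

(c) *The point $(0,0)$ is a strict local minimizer of $J$, and the unique global minimizer if $p=1$. If $u^{(0)}=0$ and $\|v^{(0)}\|\le\tau/2$, then for all $L,M\ge1$ the alternating algorithm gives $u^{(n)}=0$ and $v^{(n)}=S^{Mn}v^{(0)}$.*

*One can take $T$ injective and Hilbert–Schmidt. One can also take $T$ to be one half of an orthogonal projection.*

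The supremum norm lets a row of $T$ act as a one-sided quadratic penalty. A sequence of such penalties, each weaker than the one before, then guides the iterates along a curve on a sphere.

### 4.1 The operator and the datum

Let $\Lambda$ be the disjoint union of finite blocks $B_j$ $(j\ge0)$, $B_j'$ $(j\ge1)$ and $G_k$ $(k\ge0)$. Put $g_k=|G_k|^{-1/2}\mathbf 1_{G_k}$ and

$$
\Gamma(t)=\cos\tfrac{\pi(t-k)}2\,g_k+\sin\tfrac{\pi(t-k)}2\,g_{k+1},\qquad k\le t\le k+1 .
$$

For $j\ge1$, define

$$
x_j=\Gamma(10\log j),\qquad \vartheta_j=\|x_j-x_{j+1}\|\le\frac{16}j,\qquad n_j=\frac{x_j-x_{j+1}}{\vartheta_j},\qquad m_j=8^{-4j/5}.
$$

Each $G_k$ meets the supports of only finitely many $x_j$. We can thus choose the blocks $G_k$ so large that $\|x_j\|_\infty\le m_j$ for all $j$.

For fixed $t'$, the function $t\mapsto\langle\Gamma(t),\Gamma(t')\rangle$ is non-decreasing on $[0,t']$ and vanishes for $t\le t'-2$. We also have $e^{-1/5}>4/5$ and $\langle n_i,x_i\rangle=\vartheta_i/2$. Consequently, for all large $j$,

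$$
\begin{aligned}
\langle n_i,x_j\rangle&=0&&(i\le4j/5),\\
\langle n_i,x_j\rangle&\le0&&(i<j),\\
|\langle n_i,x_j\rangle|&\le16(i-j+1)/j&&(i\ge j).
\end{aligned}\tag{19}
$$

Fix an integer $D\ge10+\beta/\alpha+\beta/\tau$. Let $|B_0|=D$, and let $|B_j|=|B_j'|=D_j$ for $j\ge1$, with $D_j$ specified below. Write $\mu_j(v)$ and $\mu_j'(v)$ for the averages of $v$ over $B_j$ and $B_j'$. Define a vector $w$ and functionals $R_j$ by

$$
\langle w,v\rangle=\sum_{j\ge0}2^{-j-1}\mu_j(v),\qquad R_jv=4^{-j}\langle n_j,v\rangle+2^j\big(\mu_j(v)-\mu_j'(v)\big).
$$

Then $\|w\|_1=1$ and $\|w\|_\infty=1/(2D)$. Put $Rv=(\langle w,v\rangle,R_1v,R_2v,\dots)$.

*The injective example.* Take $D_j=D4^jj^2$ and fix $\lambda_0\in B_0$. Choose numbers $\eta_\lambda$ with $\eta_{\lambda_0}=0$, with $\eta_\lambda>0$ otherwise, and with $\sum_\lambda\eta_\lambda^2\le\frac14$. Set

$$
Tv=\big(Rv,(\eta_\lambda v_\lambda)_\lambda\big),\qquad y=(\beta/2,0,0,\dots)=T(\beta De_{\lambda_0}).
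$$

This operator is injective. Its squared Hilbert–Schmidt norm is at most $\frac1{3D}+\frac1{15}+\frac{\pi^2}{3D}+\frac14<1$.

*The projection example.* Take $D_j=D4^j$. Then $R:\ell_2\to\ell_2$ is bounded. It is onto, as one sees from vectors which are constant on $B_0$ and on each $B_j'$ and vanish elsewhere. Let $\Pi$ be the orthogonal projection onto $(\ker R)^\perp$. By the open mapping theorem, $\|Rv\|$ and $\|\Pi v\|$ are comparable. Also $\Pi w=w$. Set $T=\Pi/2$ and $y=\beta w$.

In both examples $T^*y=\beta w/2$. Hence there are $c\in(0,1]$ and $C$ such that

$$
\begin{gathered}
f(v)=\|Tv\|^2+\beta\sum_{j\ge0}2^{-j-1}\big(\|v\|_\infty-\mu_j(v)\big),\\
c\|Rv\|^2\le\|Tv\|^2\le C\big(\|Rv\|^2+\|v\|_\infty^2\big).
\end{gathered}\tag{20}
$$

Every term in the first line is non-negative. We treat the two examples together from now on.

### 4.2 Weak convergence

If $f(v)=0$, then (20) gives $\|v\|_\infty=\langle w,v\rangle=0$. So $0$ is the unique minimizer, $S0=0$, and $\|S^nv\|$ does not increase.

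By (3), $f(S^nv)\le\|v\|^2/n$. Since $f$ is weakly lower semicontinuous, every weak accumulation point is $0$. This proves Theorem 2(a).

### 4.3 Failure of strong convergence

**Lemma 6.**

(a) *If $\|v\|\le\beta/4$, then $f(v)\ge c\,16^{-j}\langle n_j,v\rangle_+^2$ for every $j\ge1$.*

(b) *For all large $j$ there is $z_j$ with $\|z_j-x_j\|\le C/j^2$ and $f(z_j)\le C\,16^{-j}/j^2$.*

*Proof.* (a) Put $a=4^{-j}\langle n_j,v\rangle$ and $b=\|v\|_\infty-\mu_j(v)\ge0$. We may assume $a>0$. Since $\mu_j'(v)\le\|v\|_\infty$, we have $R_jv\ge a-2^jb$. Therefore

$$
(R_jv)^2\ge2aR_jv-a^2\ge a^2-2^{j+1}ab\ge a^2-\beta2^{-j-1}b .
$$

By (20), $f(v)\ge c\big((R_jv)^2+\beta2^{-j-1}b\big)\ge ca^2$.

(b) Let $z_j$ agree with $x_j$ on the blocks $G_k$. For $i\le2j$, give it the value $m_j$ on $B_i$ and the value $m_j+8^{-i}\min\{\langle n_i,x_j\rangle,0\}$ on $B_i'$. Let it vanish elsewhere.

By the first line of (19), the new values lie in $[0,m_j]$. Hence $\|z_j\|_\infty=m_j$ and

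$$
\|z_j-x_j\|^2\le Cm_j^2\,16^jj^2=Cj^22^{-4j/5}.
$$

For $i\le2j$ we have $R_iz_j=4^{-i}\langle n_i,x_j\rangle_+$, which vanishes when $i<j$. For $i>2j$ we have $R_iz_j=4^{-i}\langle n_i,x_j\rangle$. Thus (19) and (20) give

$$
f(z_j)\le C\Big(m_j^2+4^{-j}m_j+\sum_{i\ge j}16^{-i}\frac{(i-j+1)^2}{j^2}\Big)\le C\,16^{-j}\big(2^{-4j/5}+2^{-2j/5}+j^{-2}\big).\qquad∎
$$

**Lemma 7.** *Let $0<r\le\min\{1,\beta/8\}$. If $j_0$ is large enough and $\|v-rx_{j_0}\|\le r/4$, then $\nu(v)\ge r/2$.*

*Proof.* Put $V_{j_0}=v$, and obtain $V_{j+1}$ from $V_j$ by $\lceil16^j/c\rceil$ applications of $S$. All these vectors have norm at most $\|v\|\le\beta/4$.

Apply (3) with $z=rz_j$. By convexity, $f(rz_j)\le f(z_j)$. Lemma 6 then yields

$$
\|V_{j+1}-rx_j\|^2+\langle n_j,V_{j+1}\rangle_+^2\le\|V_j-rx_j\|^2+C/j^2 .
$$

Since $\|x_j\|=\|x_{j+1}\|$, every $V$ satisfies

$$
\|V-rx_{j+1}\|^2=\|V-rx_j\|^2+2r\vartheta_j\langle n_j,V\rangle\le\|V-rx_j\|^2+\langle n_j,V\rangle_+^2+\vartheta_j^2 .
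$$

Combining the two estimates, we get

$$
\|V_{j+1}-rx_{j+1}\|^2\le\|V_j-rx_j\|^2+C/j^2 .
$$

For large $j_0$ it follows that $\|V_j-rx_j\|\le r/2$ for all $j\ge j_0$. Hence $\|V_j\|\ge r/2$. ∎

*Proof of Theorem 2(b).* The function $\nu$ is $1$-Lipschitz, so $\{\nu>0\}$ is open. For density we use the estimate

$$
\|S(v+h)-Sv-h\|\le\|Th\|+(\beta\|h\|_\infty)^{1/2}. \tag{21}
$$

To prove it, put $\bar v=v+T^*(y-Tv)$. Then $Sv$ minimizes $\|z-\bar v\|^2+\beta\|z\|_\infty$. Let $z'$ minimize $\|z-\bar v\|^2+\beta\|z+h\|_\infty$. These two strongly convex functions differ by at most $\beta\|h\|_\infty$, so $\|z'-Sv\|^2\le\beta\|h\|_\infty$. Non-expansiveness of the proximity operator gives $\|S(v+h)-h-z'\|\le\|T^*Th\|$, and (21) follows.

Now let $\nu(v)=0$, and let $r$ be as in Lemma 7. Choose $n$ with $\|S^nv\|\le r/8$. We have $\|x_j\|_\infty\to0$, and $\|Tx_j\|\to0$ by (19) and (20). Applying (21) $n$ times, we find

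$$
S^n(v+rx_j)-S^nv-rx_j\to0\qquad(j\to\infty).
$$

Lemma 7 therefore gives $\nu(v+rx_j)\ge r/2$ for large $j$. Since $r$ may be arbitrarily small, $\{\nu>0\}$ is dense. ∎

*Proof of Theorem 2(c).* We have

$$
J(u,v)-J(0,0)=\|T(u+v)\|^2+\beta\big(\|v\|_\infty-\langle w,v\rangle\big)+\big(\alpha\|u\|_p^p-\beta\langle w,u\rangle\big).
$$

Since $\beta\|w\|_\infty<\alpha$, the last bracket is positive for $0<\|u\|_\infty\le1$. If $p=1$, it is positive for all $u\ne0$. For $u=0$ the whole expression equals $f(v)$. This proves the assertions on minimality.

If $\|v\|\le\tau/2$, then

$$
\|T^*(y-Tv)\|_\infty\le\frac\beta{4D}+\frac\tau2<\tau .
$$

So the $u$-steps preserve $u=0$, while the $v$-steps do not increase $\|v\|$. ∎

## 5 Consequences for the parameter choice

Proposition 1 and Theorems 1 and 2 determine when the auxiliary term can be dropped.

**Corollary 1.** *Fix $0<p<1$, $2\le q\le\infty$, $\alpha,\beta>0$, $\varepsilon\ge0$ and $L,M\ge1$. The following are equivalent.*

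1. *For every $T$ with $\|T\|<1$ and every $y$, each bounded orbit has a strong accumulation point.*
2. *Either $\varepsilon>0$ or $q=2$.*

For $q=\infty$ we can also quantify the cost of a small $\varepsilon$, on a single problem which does not depend on $\varepsilon$.

**Corollary 2.** *Take $T$ and $y$ from Theorem 2. Let $u^{(0)}=0$, $\|v^{(0)}\|\le\tau/2$ and $\nu_0=\nu(v^{(0)})>0$. For every $\varepsilon>0$ the iterates satisfy $u^{(n)}=0$ and*

$$
\nu_0-Mn\varepsilon\|v^{(0)}\|\le\|v^{(n)}\|\le(1+\varepsilon)^{-Mn}\|v^{(0)}\| .
$$

*Hence the number of iterations needed to reach any fixed accuracy in $(0,\nu_0)$ has exact order $1/\varepsilon$ as $\varepsilon\to0$.*

*Proof.* By homogeneity of the supremum norm, the $v$-step is $S_\varepsilon=(1+\varepsilon)^{-1}S$. This gives the upper bound, and $u$ stays zero as before.

Moreover, $\|S_\varepsilon v-Sv'\|\le\|v-v'\|+\varepsilon\|v\|$. By induction, $\|S_\varepsilon^mv-S^mv\|\le m\varepsilon\|v\|$, which gives the lower bound. ∎

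**Remark.** These are worst-case results in infinite dimensions. The datum in Theorem 1 is selected at a threshold, and we do not claim that it lies in the range of $T$. In Theorem 2 the failure is generic in the starting point, but the datum satisfies $2\|T^*y\|_1=\beta$. The endpoints $p=0$ and $p=1$ with $2<q<\infty$ are not treated here.
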